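# The Neural Tangent Kernel of a Finite Residual Network Obeys the $k^{-d}$ Law up to Its Number of Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

On $\mathbb S^{d-1}$, the eigenvalues of the neural tangent kernel of an infinitely wide ReLU residual network (ResNTK) decay with frequency as $k^{-d}$, so the $j$-th largest has order $j^{-d/(d-1)}$. We remove the assumption of infinite width and find how far this law extends. Consider a network at initialization with width $m$, $L$ blocks and branch scale $\alpha$, where $d\ge3$ and $\alpha^2L$ is bounded. Once the width exceeds a constant independent of depth, the law holds for $j$ up to a constant fraction of the number of neurons $mL$. It fails for $j\gg mL$. We also find the exact constants. As $m\to\infty$, at any rate relative to $L$, the ratio between the $j$-th eigenvalue and its infinite-width counterpart is asymptotic to $1$ for $j\ll m$, is asymptotic to $1/(1+\alpha^2L)$ for $m\ll j\ll mL$, and tends to $0$ for $j\gg mL$.

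## 1 Introduction

Skip connections make it possible to train networks whose depth is comparable to their width, or larger (He et al., 2016). A common way to study such networks is to linearize them at initialization. This yields the neural tangent kernel (NTK) of Jacot et al. (2018), whose eigenvalues set the speed at which the linearized network learns each component of a target function.

For residual networks of infinite width, Belfer et al. (2021) proved that the eigenvalue of frequency $k$ on $\mathbb S^{d-1}$ decays as $k^{-d}$, at every fixed depth $L\ge2$. Counting multiplicities, the $j$-th largest eigenvalue $\lambda_j$ has order $j^{-d/(d-1)}$.

This theorem says little about the eigenvalues $\hat\lambda_j$ of a network of finite width $m$. The kernel of such a network fluctuates on the scale $m^{-1/2}$, and an error of this size hides all eigenvalues beyond index $m^{(d-1)/(2d)}$. The network has $mL$ neurons and $2m^2L$ trained parameters, so the law could extend much further.

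In this paper we determine its range. We allow every depth $L$ and branch scale $\alpha$ with $\alpha^2L$ bounded. This covers any fixed architecture and all the scalings $\alpha=L^{-\gamma}$ with $\gamma\ge1/2$. Our contributions are the following.

1. We prove that $\hat\lambda_j$ has order $j^{-d/(d-1)}$ for $j\le c\,mL$, and smaller order for $j\gg mL$. A constant width suffices, and there are no logarithmic losses.
2. We prove that $\hat\lambda_j/\lambda_j\to1$ simultaneously for all indices up to $o(m)$.
3. We identify a second range, $m\ll j\ll mL$, in which ResNTK predicts the correct exponent but overestimates the eigenvalues by the factor $1+\alpha^2L$. With $\alpha=1/\sqrt L$, the true eigenvalues in this range are asymptotically half of the predicted ones.

## 2 Previous work

The NTK of a fully connected ReLU network has the same eigenvalue decay and the same function space as the Laplace kernel (Geifman et al., 2020; Bietti & Bach, 2021; Chen & Xu, 2021). Huang et al. (2020) and Tirer et al. (2020) computed ResNTK, and Belfer et al. (2021) obtained its decay rate. Later papers treat generalization and branch scaling (Lai et al., 2023; Yu et al., 2024), general input distributions (Li et al., 2024), convolutional residual kernels (Barzilai et al., 2023) and other activations (Holzmüller & Schölpple, 2025). The decay rates in all these works concern the kernel of infinite width.

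At finite width, Hanin & Nica (2020) and Littwin et al. (2020) estimated the variance of diagonal entries of the NTK. The latter showed that suitably scaled residual branches keep this variance small at any depth. Hayou & Yang (2023) proved that the width and depth limits of the forward covariance commute. Bowman & Montúfar (2022) and Lai et al. (2023) compared finite networks to their kernel limits with additive errors. Such estimates do not determine eigenvalues that are smaller than the error.

Other results describe finite-width Gram matrices, through their smallest eigenvalue (Nguyen et al., 2021; Karhadkar et al., 2024) or their limiting spectrum in growing dimension (Fan & Wang, 2020). Closer to our question are estimates for independent samples or features that scale with the eigenvalues (Braun, 2006; Bach, 2017), and the power laws of Paquette et al. (2026) for a single layer of random features. The gradient features of a residual network are dependent, and this dependence produces our second range. To our knowledge, neither this range nor the threshold $mL$ was known.

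Several of our tools are classical. Estimating singular values by piecewise constant approximation follows Birman & Solomyak (1977). Taylor coefficients of neural kernels were used by Chen & Xu (2021) and Murray et al. (2023). Net arguments for residual Jacobians appear in Allen-Zhu et al. (2019) and Zhang et al. (2019). Controlling a vector martingale through a smooth function of it follows Pinelis (1994).

## 3 Preliminaries

Fix $d\ge3$ and $T_0>0$. Throughout, $L\ge1$, $\alpha>0$ and $\alpha^2L\le T_0$. We write
$$\beta=\frac d{d-1},\qquad q=1+\alpha^2,\qquad \nu=\frac1{2Lq^{L-1}}.$$
Positive constants $c,C,m_0$ depend only on $d$ and $T_0$ unless indicated otherwise, and we assume $m\ge m_0$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm.

Let $\omega$ be the uniform probability measure on $\mathbb S^{d-1}$. We identify a kernel $E$ with its integral operator on $L^2(\omega)$ and denote its singular values by $s_1(E)\ge s_2(E)\ge\cdots$.

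### 3.1 NTK for residual networks of finite width

We use the bias-free model of Belfer et al. (2021). With $\sigma$ the ReLU function,
$$y_0(x)=\frac{Ax}{\sqrt m},\qquad y_\ell=y_{\ell-1}+\frac{\sqrt2\,\alpha}{m}V_\ell\,\sigma(W_\ell y_{\ell-1}),\qquad g(x)=\mathbf v^Ty_L(x).$$
The entries of $A\in\mathbb R^{m\times d}$, $V_\ell,W_\ell\in\mathbb R^{m\times m}$ and $\mathbf v\in\mathbb R^m$ are independent standard Gaussians. The trained parameters are the $V_\ell$ and $W_\ell$.

Let $w_{\ell i}$ be the rows of $W_\ell$ and $v_{\ell i}$ the columns of $V_\ell$. The *gates* $D_{\ell i}(x)=\mathbf 1\{w_{\ell i}\cdot y_{\ell-1}(x)>0\}$ form a diagonal matrix $D_\ell(x)$. Define the Jacobians and backward vectors by
$$J_{\ell,\ell}=I,\qquad J_{\ell,i}=\Big(I+\tfrac{\sqrt2\alpha}mV_iD_iW_i\Big)J_{\ell,i-1},\qquad b_\ell=\frac{J_{\ell,L}^T\mathbf v}{\sqrt m}.$$
The normalized parameter gradient $\Phi=(\sqrt\nu/\alpha)\nabla g$ is
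$$\Phi(x)=\sqrt\nu\,\big(R_\ell(x)b_\ell(x)\big)_{\ell=1}^L,\qquad R_\ell\, b=\sqrt{\tfrac2m}\,\big(b\,\sigma(W_\ell y_{\ell-1})^T,\ D_\ell V_\ell^Tb\,y_{\ell-1}^T\big).$$
The finite-width NTK is $\hat r(x,z)=\langle\Phi(x),\Phi(z)\rangle$. Its eigenvalues are $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$.

### 3.2 NTK for residual networks of infinite width

The arc-cosine kernels are
$$\kappa_0(u)=1-\frac{\arccos u}\pi,\qquad \kappa_1(u)=u\kappa_0(u)+\frac{\sqrt{1-u^2}}\pi.$$
Both have nonnegative Taylor coefficients, and $\kappa_1'=\kappa_0$. Set
$$u_0=u=x\cdot z,\qquad u_\ell=\frac{u_{\ell-1}+\alpha^2\kappa_1(u_{\ell-1})}q,\qquad B_\ell=\prod_{i=\ell}^{L-1}\big(1+\alpha^2\kappa_0(u_i)\big).$$
ResNTK, the limit of $\hat r$ as $m\to\infty$, is
$$r=\nu\sum_{\ell=1}^Lq^{\ell-1}\big[\kappa_1(u_{\ell-1})+u_{\ell-1}\kappa_0(u_{\ell-1})\big]B_\ell. \tag{1}$$
Its eigenvalues, counted with multiplicity, are $\lambda_1\ge\lambda_2\ge\cdots$. There are asymptotically $2k^{d-1}/(d-1)!$ spherical harmonics of frequency at most $k$, so the rate $k^{-d}$ corresponds to $j^{-\beta}$. Since $\hat r$ is not rotation invariant, we state our results in terms of $j$.

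## 4 Spectral Analysis at Finite Width

### 4.1 The three ranges of the spectrum

Our main result compares the two spectra in relative terms.

**Theorem 4.1.** *Consider any sequence of parameters $(m,L,\alpha,j)$ with $m\to\infty$ and $\alpha^2L\le T_0$. The following limits hold in probability.*

1. *If $j/m\to0$, then $\max_{i\le j}|\hat\lambda_i/\lambda_i-1|\to0$.*
2. *If $j/m\to\infty$ and $j/(mL)\to0$, then $(1+\alpha^2L)\,\hat\lambda_j/\lambda_j\to1$.*
3. *If $j/(mL)\to\infty$, then $\hat\lambda_j/\lambda_j\to0$.*

The proof rests on four lemmas, proved in Appendices B–E. The first makes the infinite-width rate uniform in $L$ and $\alpha$ and excludes large spectral gaps.

**Lemma 4.2.** *For all $j\ge1$ we have $cj^{-\beta}\le\lambda_j\le Cj^{-\beta}$. For $1\le n\le j/2$,*
$$\lambda_{j-n}-\lambda_{j+n}\le C\big(n/j+j^{-1/(d-1)}\big)j^{-\beta}.$$

**Lemma 4.3.** *For $1\le n\le m$,*
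$$\mathbb E\,s_n(\hat r-r)\le Cn^{-\beta}\big(\sqrt{n/m}+m^{-1/(2d+6)}\big).$$

**Lemma 4.4.** *For all $j\ge1$,*
$$\mathbb E\,\hat\lambda_j\le Cj^{-\beta}\min\big\{1,(mL/j)^{1/(d-1)}\big\}.$$

**Lemma 4.5.** *If $m\to\infty$, $n/m\to\infty$ and $n/(mL)\to0$, then in probability*
$$n^\beta s_n\Big(\hat r-\frac r{1+\alpha^2L}\Big)\to0.$$

*Proof of Theorem 4.1.* For $\gamma>0$ and $n<i$, Weyl's inequalities give
$$\gamma\lambda_{i+n}-s_n(\hat r-\gamma r)\le\hat\lambda_i\le\gamma\lambda_{i-n}+s_n(\hat r-\gamma r). \tag{2}$$
Fix $0<\delta<1/4$, and let $i\ge\delta^{1-d}$ and $n=\lceil\delta i\rceil$. For $\gamma\in[1/(1+T_0),1]$, Lemma 4.2 turns (2) into
$$\Big|\frac{\hat\lambda_i}{\gamma\lambda_i}-1\Big|\le C\delta+C\delta^{-\beta}n^\beta s_n(\hat r-\gamma r). \tag{3}$$

For part 1, summing Lemma 4.3 over powers of two gives
$$\mathbb E\max_{n\le j}n^\beta s_n(\hat r-r)\le C\big(\sqrt{j/m}+m^{-1/(2d+6)}\log m\big)\to0.$$
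Use (3) with $\gamma=1$ for $i\ge\delta^{1-d}$, and use $|\hat\lambda_i-\lambda_i|\le s_1(\hat r-r)$ for the finitely many smaller $i$. Then let $\delta\to0$.

Part 2 follows from (3) and Lemma 4.5, with $i=j$ and $\gamma=1/(1+\alpha^2L)$. Part 3 follows from Lemmas 4.2 and 4.4. ∎

### 4.2 Eigenvalue decay at constant width

Theorem 4.1 places no restriction on the depth relative to the width. The order of the eigenvalues is therefore already correct at a fixed width.

**Theorem 4.6.** *For every $\varepsilon>0$ there is $M=M(d,T_0,\varepsilon)$ such that, for every $m\ge M$, every depth $L$ and every $j\le mL/M$,*
$$\mathbb P\big(M^{-1}j^{-d/(d-1)}\le\hat\lambda_j\le Mj^{-d/(d-1)}\big)\ge1-\varepsilon.$$
*This range is optimal in order: for $m\ge m_0$, $j^{d/(d-1)}\,\mathbb E\hat\lambda_j\to0$ whenever $j/(mL)\to\infty$. Both statements remain true if $\omega$ is replaced by a probability measure with bounded density, with constants depending also on the bound.*

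*Proof.* The upper bound and the optimality follow from Lemma 4.4.

For the lower bound, combine $\hat\lambda_j\ge\gamma\lambda_{2j}-s_j(\hat r-\gamma r)$ with Lemmas 4.2, 4.3 and 4.5. They yield an integer $M_1$ such that $\mathbb P(\hat\lambda_j\ge cj^{-\beta})\ge1-\varepsilon/2$ whenever $m\ge M_1$ and either $j\le m/M_1$ or $M_1m\le j\le mL/M_1$. Indeed, counterexamples with $M_1\to\infty$ would form a sequence contradicting Lemma 4.3 or Lemma 4.5.

If $j\le mL/M_1^3$ lies in neither range, then $j'=M_1^2j$ lies in the second, and $\hat\lambda_j\ge\hat\lambda_{j'}$. This proves the lower bound.

A density $p$ replaces an operator $E$ by $\sqrt p\,E\sqrt p$, which increases singular values by a factor of at most $\sup p$. Thus Lemmas 4.3–4.5 persist. So does $\lambda_j\ge cj^{-\beta}$, because its proof uses only upper bounds on singular values and the trace of a kernel with constant diagonal. ∎

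## 5 Comparison of Finite and Infinite Width

For deep networks the constants can be computed. Let
$$c_d=\frac{2^{d-3}\,\Gamma(d/2)^2}{\pi^2}\Big(\frac2{(d-1)!}\Big)^{d/(d-1)}.$$
For example, $c_3=1/(4\pi)$. The next statement is proved in Appendix F.

**Corollary 5.1.** *Let $m,L,j\to\infty$ with $\alpha^2L\to T\in(0,\infty)$. Then $j^\beta\lambda_j\to(1+T)c_d$, whereas in probability*
$$j^\beta\hat\lambda_j\to\begin{cases}(1+T)\,c_d,& j\ll m,\\ c_d,& m\ll j\ll mL,\\ 0,& j\gg mL.\end{cases}$$

Belfer et al. (2021) showed that the steepness of ResNTK at $u=1$ is proportional to $(1+\alpha^2L)/(1+\alpha^2)$. Our proof separates two contributions to this quantity.

When a gate switches, the gradient with respect to that neuron's incoming weights jumps. These *direct* jumps are mutually orthogonal, and there is one for each of the $mL$ neurons. For large $L$ they account for the term $1$.

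The switch also changes the backward vector, and through it the gradients of all earlier blocks. These *inherited* jumps account for the term $\alpha^2L$. They pass through a vector in $\mathbb R^m$ that changes little between neighboring blocks. To any fixed accuracy they therefore span only $O(m)$ dimensions, and they do not affect the leading order of eigenvalues with $j\gg m$.

## 6 Conclusion

The decay law of ResNTK holds for finite networks up to frequencies of order $(mL)^{1/(d-1)}$ and no further. Depth thus extends the range of the law as effectively as width does. It does not reproduce the infinite-width constant, which is too large by the factor $1+\alpha^2L$ when $m\ll j\ll mL$.

Our results concern bias-free networks at initialization, with $d\ge3$ and bounded $\alpha^2L$. We have not determined the limiting ratios in the two transition windows $j\asymp m$ and $j\asymp mL$.

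# Appendix

## A Forward propagation

### A.1 Notation

Let $\mathcal F_\ell$ be generated by $A$ and the weights of the first $\ell$ blocks, and let $\mathbb E_\ell$ be the corresponding conditional expectation. Put $\|X\|_p=(\mathbb E|X|^p)^{1/p}$.

We write $X=\mathcal O(t)$ if $\|X\|_p\le C_pt$ for every fixed $p$ once $m\ge m_0(p)$, uniformly in the inputs and block indices. Such bounds multiply, by Hölder's inequality. Only finitely many values of $p$, depending on $d$, are needed.

Let $\theta=\arccos u$ and $\theta_\ell=\arccos u_\ell$. Let $\hat\theta_\ell$ be the angle between $y_\ell(x)$ and $y_\ell(z)$, let $\hat u_\ell=\cos\hat\theta_\ell$, and define $\hat B_\ell$ as $B_\ell$ with $\hat u_i$ in place of $u_i$. Put
$$\Gamma_\ell(x,z)=|y_\ell(x)-y_\ell(z)|/|y_\ell(x)|,$$
so that $\hat\theta_\ell\le\pi\Gamma_\ell$.

Given $n\ge1$, set $h=n^{-1/(d-1)}$, so that $n^{-\beta}=h/n$. Partition the sphere into at most $n$ cells of diameter at most $Ch$ and choose a point in each. Let $\bar x$ be the point chosen in the cell of $x$, and put $\Delta f(x)=f(x)-f(\bar x)$. For a kernel, $\Delta\Delta$ applies $\Delta$ in both variables. The $L^2(\omega)$ norm is $|f|_\omega$.

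We use the Ky Fan norm $\|E\|_{(n)}=\sum_{i\le n}s_i(E)$. Since $E-\Delta\Delta E$ has rank at most $2n$,
$$s_{3n}(E)\le\frac{\|\Delta\Delta E\|_{(n)}}n,\qquad \|E\|_{(n)}\le\min\big\{\|E\|_{\rm tr},\sqrt n\,\|E\|_{\rm HS}\big\}. \tag{4}$$
If a kernel has feature map $F$, and $F'$ takes values in a subspace of dimension at most $n'$, then its eigenvalues satisfy
$$\sum_{i>n'}\lambda_i\big(\langle F,F\rangle\big)\le|F-F'|_\omega^2. \tag{5}$$
Finally, we use Burkholder's inequality in the form $\|\sum X_i\|_p^2\le C_p\sum\|X_i\|_p^2$, valid for Hilbert-valued martingale differences and $p\ge2$.

### A.2 Moments and gates

**Lemma A.1.** *For $\ell\le\ell'$ and $m\ge m_0(p)$,*
$$\mathbb E_\ell\|J_{\ell,\ell'}(x)\|_{\rm op}^p\le C_p,\qquad \mathbb E_\ell\,\Gamma_{\ell'}^p\le C_p\Gamma_\ell^p.$$
*Moreover, $|y_\ell(x)|^{\pm1}=\mathcal O(1)$ and $1/\sin\hat\theta_\ell=\mathcal O(1/\sin\theta)$. Each of $y_\ell(x)-y_\ell(z)$, $\Gamma_\ell$ and $\hat\theta_\ell$ is $\mathcal O(|x-z|)$.*

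*Proof.* Let $G\sim\mathcal N(0,I_m)$. Expanding the heat semigroup with $\nabla^2|f|^{2k}=2k(2k+m-2)|f|^{2k-2}$ gives
$$\mathbb E|f+tG|^{2m}\le(|f|^2+3mt^2)^m.$$
In particular, $\||G|^2\|_m\le3m$.

Let $f_i$ be $y_i(x)$, or $y_i(x)-y_i(z)$, or $J_{\ell,i}(x)f$. Given $\mathcal F_{i-1}$ and $W_i$, the vector $f_i$ is distributed as $f_{i-1}+tG$ with $t^2\le2\alpha^2|W_if_{i-1}|^2/m^2$. Hence
$$\mathbb E_{i-1}|f_i|^{2m}\le(1+18\alpha^2)^m|f_{i-1}|^{2m}.$$
This bounds the positive moments. A $1/2$-net of the unit sphere of size $5^m$ then gives $\mathbb E_\ell\|J_{\ell,\ell'}\|_{\rm op}^{2m}\le(20e^{18T_0})^m$.

For $p\le m-2$ the function $|\cdot|^{-p}$ is superharmonic on $\mathbb R^m$. Thus $|y_\ell|^{-p}$ is a supermartingale, also when each step is conditioned on $W_\ell$. The bounds on $\Gamma_\ell$ follow by Cauchy–Schwarz.

Now consider the area $|y\wedge y'|$ spanned by $y=y_\ell(x)$ and $y'=y_\ell(z)$. Given $\mathcal F_{\ell-1}$ and $W_\ell$, block $\ell$ consists of $m$ independent updates $(y,y')\mapsto(y+tG,y'+t'G)$. Applying a $2\times2$ rotation to the pair preserves the area and makes $t=0$. The area is then $|y|$ times the length of the projection of $y'+t'G$ on $y^\perp$.

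By superharmonicity in $\mathbb R^{m-1}$, no update increases the expected $(-p)$-th power of the area when $p\le m-3$. The initial area is $\chi_m\chi_{m-1}\sin\theta/m$, with independent chi variables. Since $\sin\hat\theta_\ell=|y\wedge y'|/(|y||y'|)$, the remaining claim follows. ∎

**Lemma A.2.** *Let $G$ be a standard Gaussian vector of dimension at least six, and let $\gamma,\gamma'$ be linear functionals of $G$ of norm at most one. For unit vectors $e,e_1$, let $I$ indicate that $G\cdot e$ and $G\cdot e_1$ have different signs. Define $I'$ likewise from $e',e_1'$. For $p\ge0$,*
$$\mathbb E\big[I|\gamma|^p\big]\le C_p|e-e_1|,\qquad \mathbb E\big[II'|\gamma\gamma'|^p\big]\le C_p\frac{|e-e_1|\,|e'-e_1'|}{\sin\angle(e,e')}.$$

*Proof.* Project $G$ on a six-dimensional space containing all the directions involved. Write the projection as $\varrho U$, with $U$ uniform on $\mathbb S^5$ and independent of $\varrho$. Then $|\gamma|,|\gamma'|\le\varrho$, and $I=1$ implies $|U\cdot e|\le|e-e_1|$. The one- and two-dimensional projections of $U$ have bounded densities. The two bounds come from the length of an interval and the area of a parallelogram. ∎

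Since $d\ge3$, we have $\iint(\sin\theta)^{-1}d\omega\,d\omega<\infty$. Expanding the fourth power as a double integral, Lemmas A.1 and A.2 give
$$\mathbb E|\Delta D_{\ell i}|_\omega^4\le Ch^2,\qquad \mathbb E|\gamma\,\Delta D_{\ell i}|_\omega^4\le Ch^2. \tag{6}$$
Here $\gamma(x)$ may be any linear functional of $w_{\ell i}$ and of further independent standard Gaussians, whose coefficient vector is determined before block $\ell$ and is $\mathcal O(1)$.

### A.3 Concentration

Let $\mathcal H$ be a Hilbert space, and let $\mathsf B$ be a bilinear map of norm at most one from $\mathcal H\times\mathcal H$ to a Hilbert space. Extend $\mathsf B$ to tuples by summing over coordinates.

**Lemma A.3.** *Let $f_\ell,f'_\ell\in\mathcal H^m$ be adapted processes with*
$$f_\ell=f_{\ell-1}+\frac1m\sum_{i=1}^mG_{\ell i}\zeta_{\ell i},\qquad f'_\ell=f'_{\ell-1}+\frac1m\sum_{i=1}^mG_{\ell i}\zeta'_{\ell i}.$$
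*Given the past, assume that the pairs $(\zeta_{\ell i},\zeta'_{\ell i})\in\mathcal H^3\times\mathcal H^3$ are i.i.d. in $i$, and that the $G_{\ell i}\in\mathbb R^{m\times3}$ are standard Gaussian and independent of these pairs and of each other. Put $S_p^2=\|f_0\|_p^2+\sum_{i\le\ell}\|\zeta_{i1}\|_p^2$, define $S_p'$ likewise, and let*
$$M_\ell=\mathsf B(f_\ell,f'_\ell)-\mathsf B(f_0,f_0')-\sum_{i\le\ell}\mathbb E_{i-1}\mathsf B(\zeta_{i1},\zeta'_{i1}).$$
*Then, for $p\ge2$, we have $\|f_\ell\|_p\le C_pS_p$ and $\|M_\ell\|_p\le C_pS_{2p}S'_{2p}/\sqrt m$.*

*Proof.* Let $\delta,\delta'$ be the increments at step $\ell$. Given the past and the $\zeta$'s, their $m$ coordinate pairs are i.i.d. centered Gaussians, and $\mathbb E|\delta_k|^2=m^{-2}\sum_i|\zeta_{\ell i}|^2$. Equivalence of Gaussian moments gives $\|\delta\|_p\le C_p\|\zeta_{\ell1}\|_p$. Burkholder's inequality proves the first bound.

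The increment of the martingale $M$ is the sum of
$$\mathsf B(f_{\ell-1},\delta'),\qquad \mathsf B(\delta,f'_{\ell-1}),\qquad \mathsf B(\delta,\delta')-\bar{\mathsf B},\qquad \bar{\mathsf B}-\mathbb E_{\ell-1}\bar{\mathsf B},$$
where $\bar{\mathsf B}=m^{-1}\sum_i\mathsf B(\zeta_{\ell i},\zeta'_{\ell i})$. Each of the four is a sum of $m$ conditionally independent centered terms. For the first three, condition also on the $\zeta$'s. Applying Burkholder's inequality conditionally, and then Hölder's inequality, bounds their $L^p$ norms by
$$\frac{C_p}{\sqrt m}\big(S_{2p}\|\zeta'_{\ell1}\|_{2p}+S'_{2p}\|\zeta_{\ell1}\|_{2p}+\|\zeta_{\ell1}\|_{2p}\|\zeta'_{\ell1}\|_{2p}\big).$$
A further application over the blocks proves the second bound. ∎

**Lemma A.4.** *We have $|y_\ell(x)|^2=q^\ell+\mathcal O(m^{-1/2})$ and $\hat u_\ell-u_\ell=\mathcal O\big((1-|u_\ell|)m^{-1/2}\big)$. Consequently, every power series $F$ with nonnegative summable coefficients satisfies*
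$$F(\hat u_\ell)-F(u_\ell)=\mathcal O\big(F(1)m^{-1/2}\big). \tag{7}$$

*Proof.* Write $y_i=y_i(x)$ and $y_i'=y_i(z)$. We apply Lemma A.3 with $\mathcal H=\mathbb R$ and $\zeta=\sqrt2\alpha\,\sigma(w\cdot y)$. The conditional mean of the next increment of $y_i\cdot y_i'$ is $\alpha^2|y_i||y_i'|\kappa_1(\hat u_i)$. Initially, $Af\cdot Af'/m=f\cdot f'+\mathcal O(|f||f'|m^{-1/2})$ for fixed $f,f'$. Taking $x=z$, Gronwall's inequality proves the first claim.

The deterministic recursion reads
$$q^\ell(1\pm u_\ell)=1\pm u+\alpha^2\sum_{i<\ell}q^i\big(1\pm\kappa_1(u_i)\big). \tag{8}$$
Fix $\ell$, and put $\epsilon_-^2=|x-z|^2$ and $\epsilon_+^2=|x+z|^2+\alpha^2\ell$. By (8), $\epsilon_\pm^2\le C(1\pm u_\ell)$. Up to block $\ell$, the processes $y\pm y'$ have $S_p\le C_p\epsilon_\pm$.

The quantity $|y|^2-|y'|^2=(y+y')\cdot(y-y')$ has drift equal to $\alpha^2$ times itself. By Lemma A.3 and Gronwall's inequality it is $\mathcal O(\epsilon_+\epsilon_-m^{-1/2})$. Hence $(|y_i|-|y_i'|)^2=\mathcal O(\epsilon_\pm^2/m)$ for $i\le\ell$.

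Apply Lemma A.3 next to
$$\tfrac12|y\pm y'|^2=|y||y'|(1\pm\hat u)+\tfrac12(|y|-|y'|)^2.$$
For $k\le\ell$ we obtain
$$|y_k||y_k'|(1\pm\hat u_k)=1\pm u+\alpha^2\sum_{i<k}|y_i||y_i'|\big(1\pm\kappa_1(\hat u_i)\big)+\mathcal O(\epsilon_\pm^2m^{-1/2}).$$
Both $1\pm\hat u_k$ and $\alpha^2\sum_{i<k}(1\pm\kappa_1(\hat u_i))$ are $\mathcal O(\epsilon_\pm^2)$. We may therefore replace each $|y_i||y_i'|$ by $q^i$ within the same error. Subtract (8), use that $\kappa_1$ is 1-Lipschitz, and apply Gronwall's inequality. This gives $\hat u_\ell-u_\ell=\mathcal O(\epsilon_\pm^2m^{-1/2})$ for both signs, which proves the second claim.

Finally, $(1-|t|)|F'(t)|\le F(1)$. It follows that $|F(t)-F(u)|\le4F(1)|t-u|/(1-|u|)$: use the mean value theorem if $|t-u|\le(1-|u|)/2$, and $|F|\le F(1)$ otherwise. If $|u_\ell|=1$, then $\hat u_\ell=u_\ell$. This proves (7). ∎

## B Uniform decay rate of ResNTK

### B.1 Splitting the kernel

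Define $\tilde r$ by (1), with $\hat u_i$ in place of $u_i$ and $|y_{\ell-1}(x)||y_{\ell-1}(z)|$ in place of $q^{\ell-1}$. By Lemma A.4,
$$\tilde r-r=\mathcal O(m^{-1/2}),\qquad \hat B_\ell-B_\ell=\mathcal O(m^{-1/2}). \tag{9}$$

For $0<a\le1$, let $P=\lceil a^{-2}\rceil$ and write $\kappa_0=\kappa^\flat+\kappa^\sharp$, where $\kappa^\flat$ is the Taylor polynomial of degree $P$. The coefficient of $u^p$ in $\kappa_0=\frac12+\frac1\pi\arcsin u$ has order $p^{-3/2}$ for odd $p$. Therefore
$$\kappa^\sharp(1)\ge ca,\qquad |\kappa^\sharp(u)|\le Ca|u|^P,\qquad \kappa^\flat(1)-\kappa^\flat(u)\le C(1-u)/a. \tag{10}$$
Also, $|(\kappa^\sharp)'(u)|\le\kappa_0'(|u|)$, so $\kappa^\sharp(\cos\theta)$ is $1/\pi$-Lipschitz in $\theta$.

Let $r^\flat$ be (1) with $\kappa_0$ replaced by $\kappa^\flat$, including in $B_\ell$, and with $\kappa_1$ and the $u_i$ unchanged. Let $r^\sharp=r-r^\flat$ and $H_\ell=q^{\ell-1}u_{\ell-1}B_\ell$. Telescoping the products gives
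$$\begin{aligned}r^\sharp={}&\nu\sum_{\ell}H_\ell\,\kappa^\sharp(u_{\ell-1})\\&+\nu\alpha^2\sum_{1\le\ell\le i<L}q^{\ell-1}\big[\kappa_1(u_{\ell-1})+u_{\ell-1}\kappa^\flat(u_{\ell-1})\big]\kappa^\sharp(u_i)B_{i+1}\prod_{k=\ell}^{i-1}\big(1+\alpha^2\kappa^\flat(u_k)\big).\end{aligned} \tag{11}$$
Define $\tilde r^\flat$ and $\tilde r^\sharp$ in the same way. All four kernels are positive semidefinite, by the Schur product theorem.

Put $\psi_a(x,z)=a(1+a^{-1}\sin\theta)^{-d}$, so that $\|\psi_a\|_{\rm HS}\le Ca^{(d+1)/2}$. If $h\le a$, replacing $x$ by $\bar x$ or $z$ by $\bar z$ changes $\psi_a$ by a bounded factor. In that case (4) gives
$$\|E(x,z)\|_2\le t\,\psi_a(x,z)\ \text{ for all }x,z\quad\Longrightarrow\quad \mathbb E\|\Delta\Delta E\|_{(n)}\le Cth\,(a/h)^{(d+1)/2}. \tag{12}$$

**Lemma B.1.**

1. *If $E$ is $r^\flat$, $\tilde r^\flat$, $\kappa^\flat(\hat u_\ell)$ or $(1+u)\kappa^\flat(u)$, then $\mathbb E\|\Delta\Delta E\|_{\rm tr}\le Ch^2/a$.*
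2. *Both $\kappa^\sharp(u_\ell)$ and $\kappa^\sharp(\hat u_\ell)$ are $\mathcal O(\psi_a^2/a)$, and hence $\mathcal O(\psi_a)$.*
3. *Both $\kappa^\sharp(\hat u_\ell)-\kappa^\sharp(u_\ell)$ and $\tilde r^\sharp-r^\sharp$ are $\mathcal O(m^{-1/4}\psi_a)$.*

*Proof.* (1) The kernel $\Delta\Delta E$ is positive semidefinite, so it suffices to bound its diagonal. A summand of $\tilde r^\flat/\nu$ has the form $|y(x)||y(z)|F(x,z)$, where $F(x,x)=F_0\le C$ is constant. It contributes
$$F_0\big(|y(x)|-|y(\bar x)|\big)^2+2|y(x)||y(\bar x)|\big(F_0-F(x,\bar x)\big).$$
By (10) and Lemma A.1,
$$F_0-F(x,\bar x)\le\frac Ca\Big[(1-\hat u_{\ell-1})+\alpha^2\sum_i(1-\hat u_i)\Big]=\mathcal O(h^2/a).$$
The same calculation applies to the other kernels, using $u_i\ge u$ for $r^\flat$.

(2) We have $|\cos t|^P\le e^{-\sin^2t/(2a^2)}\le C\min\{1,(a/\sin t)^{2d}\}$. Now use Lemma A.1 and the bound $\sin\theta_\ell\ge c\sin\theta$, which follows from (8).

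(3) The first difference is $\mathcal O(am^{-1/2})$ by (7), and $\mathcal O(\psi_a^2/a)$ by part 2. Take the geometric mean of these bounds.

Each term of (11) has exactly one factor $\kappa^\sharp$. The product of its other factors is bounded, and by Lemma A.4 it changes by $\mathcal O(m^{-1/2})$ on passing to $\tilde r^\sharp$. The weights $\nu$ and $\nu\alpha^2$ have bounded total. This proves the second estimate. ∎

**Lemma B.2.** *Let $a\to0$, $L\to\infty$ and $\alpha^2L\to T\ge0$. Uniformly in $x,z$,*
$$r^\sharp=(1+T)\,\nu\sum_\ell H_\ell\,\kappa^\sharp(u_{\ell-1})+o(\psi_a).$$
*If $T>0$, then also $r^\sharp=\frac{1+T}4(1+u)\kappa^\sharp(u)+o(\psi_a)$.*

*Proof.* If $T=0$, the second sum in (11) is $O(\alpha^2L\,\psi_a)=o(\psi_a)$. Assume therefore that $T>0$.

Where $\sin\theta\ge Ma$, all the expressions are $O(M^{-d}\psi_a)$ by Lemma B.1. It thus suffices to obtain an error $o(a)$ where $\sin\theta\le Ma$, for each fixed $M$.

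Near $u=1$, the inequality $0\le\kappa_1(u)-u\le C(1-u)^{3/2}$ gives $\theta_\ell=\theta+O(\theta^2)$. Hence $\kappa^\sharp(u_\ell)=\kappa^\sharp(u)+o(a)$. The two sums in (11) equal, respectively,
$$\tfrac12\kappa^\sharp(u)+o(a)\qquad\text{and}\qquad \frac{\alpha^2(L-1)}{2q}\kappa^\sharp(u)+o(a).$$
Both formulas follow in this region.

Near $u=-1$, (8) gives $-q^{-\ell}\le u_\ell\le1-q^{-\ell}$. For fixed $\delta>0$ and $\ell\ge\delta L$, the number $|u_\ell|$ is therefore bounded away from $1$. Thus $L^{-1}\sum_{\ell<L}|u_\ell|^P\to0$, and both sums are $o(a)$ by (10). So is $(1+u)\kappa^\sharp(u)$. ∎

### B.2 Proof of Lemma 4.2

Since $\theta_\ell\le\theta$, formula (1) gives $r(x,x)-r(x,z)\le C\theta$. By (5), $\sum_{i>n}\lambda_i\le Cn^{-1/(d-1)}$. Together with $\lambda_1\le1$, this proves the upper bound.

By (10) and (11), the diagonal of $r^\sharp$ is a constant that is at least $ca$. Also, $r^\sharp\preceq r$ and $\|r^\sharp\|_{\rm HS}\le Ca^{(d+1)/2}$. Splitting the trace of $r^\sharp$ at indices $j<n$ gives
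$$ca\le Ca\sqrt{ja^{d-1}}+n\lambda_j+Cn^{-1/(d-1)}.$$
Take $a$ to be a small multiple of $j^{-1/(d-1)}$, and then $n$ a large multiple of $j$. This gives $\lambda_j\ge cj^{-\beta}$.

For the last claim, let $\mu_k$ be the eigenvalue of $r$ at frequency $k$. Write $r=\sum_pr_pu^p$, where $r_p\ge0$. The eigenvalue $\mu_{k,p}$ of $u^p$ vanishes unless $p-k$ is even and nonnegative. In that case (Azevedo & Menegatto, 2014),
$$\mu_{k,p}=\frac{p!\,\Gamma(d/2)}{2^p\,\big(\frac{p-k}2\big)!\;\Gamma\big(\frac{p+k+d}2\big)},\qquad \frac{\mu_{k+2,p}}{\mu_{k,p}}=\frac{p-k}{p+k+d}.$$
Therefore
$$\mu_k-\mu_{k+2}=(2k+d)\,t_k,\qquad t_k=\sum_p\frac{r_p\,\mu_{k,p}}{p+k+d},$$
and both $\mu_k$ and $t_k$ are nonincreasing within each parity.

At least $ck^{d-1}$ eigenvalues are thus no smaller than $\mu_k$, so $\mu_k\le Ck^{-d}$. Summing the differences over frequencies of the same parity between $k/2$ and $k$ gives $k^2t_k\le Ck^{-d}$. Hence $\mu_k-\mu_{k+2}\le Ck^{-d-1}$.

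We may assume that $j$ is large. One of the first $j-n$ eigenfunctions has frequency $k\ge cj^{1/(d-1)}$. The sequence $\mu_k,\mu_{k+2},\dots$ starts at or above $\lambda_{j-n}$ and decreases to zero in steps of at most $Ck^{-d-1}$. Each of its terms has multiplicity at least $ck^{d-2}$. Fewer than $2n$ eigenvalues lie strictly between $\lambda_{j+n}$ and $\lambda_{j-n}$, so
$$\lambda_{j-n}-\lambda_{j+n}\le Ck^{-d-1}(1+nk^{2-d})\le C\big(j^{-1/(d-1)}+n/j\big)j^{-\beta}.\qquad∎$$

## C Indices below the width

**Lemma C.1.** *For all $x,z,\ell$,*
$$\|\hat r(x,z)-r(x,z)\|_2+\|b_\ell(x)\cdot b_\ell(z)-B_\ell(x,z)\|_2\le Cm^{-1/2}.$$
*Moreover, $\mathbb E\|\Delta\Delta(\hat r-\tilde r)\|_{\rm HS}^2\le C(h^2/m+m^{-2})$.*

*Proof.* **A forward recursion.** Let $Z_\ell(x)$ be $\sqrt\nu/\alpha$ times the derivative of $y_\ell(x)$ with respect to the trained parameters. Then $\hat r(x,z)=\mathbf v^TZ_L(x)Z_L(z)^T\mathbf v$.

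For $i\le\ell$, the $i$-th block of $Z_\ell$ is $\sqrt{\nu/m}\,J_{i,\ell}R_i^T$. Gaussian $m\times m$ matrices have operator norm $\mathcal O(\sqrt m)$, so $\|R_i\|_{\rm op}=\mathcal O(1)$. Lemma A.1 now gives
$$\|Z_\ell(x)\|_{\rm op}=\mathcal O(m^{-1/2}). \tag{13}$$

Let $\xi=(\dot V_\ell,\dot W_\ell)_\ell$ be an independent standard Gaussian direction in parameter space, and put $\dot y_\ell=Z_\ell\xi$. By (13), $\dot y_\ell=\mathcal O(1)$. Differentiating the network gives
$$\dot y_\ell=\dot y_{\ell-1}+\frac{\sqrt2}m\sum_i\Big[v_{\ell i}D_{\ell i}\big(\alpha\,w_{\ell i}\cdot\dot y_{\ell-1}+\sqrt\nu\,\dot w_{\ell i}\cdot y_{\ell-1}\big)+\dot v_{\ell i}\sqrt\nu\,\sigma(w_{\ell i}\cdot y_{\ell-1})\Big].$$
Let $\dot y'_\ell=Z_\ell\xi'$. We treat two cases together: $\xi'=\xi$, for which we set $\iota=1$, and $\xi'$ an independent copy, for which we set $\iota=0$. Include the first $\ell$ blocks of $\xi$ and $\xi'$ in $\mathcal F_\ell$. The two processes then satisfy the assumptions of Lemma A.3, with $\zeta=\mathcal O(L^{-1/2})$.

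For $Q_\ell(x,z)=\dot y_\ell(x)\cdot\dot y_\ell'(z)$, computing the drift gives
$$\begin{aligned}Q_\ell={}&\big(1+\alpha^2\kappa_0(\hat u_{\ell-1})\big)Q_{\ell-1}+\alpha^2e_\ell+M_\ell-M_{\ell-1}\\&+\iota\,\nu\,|y_{\ell-1}(x)||y_{\ell-1}(z)|\big[\kappa_1(\hat u_{\ell-1})+\hat u_{\ell-1}\kappa_0(\hat u_{\ell-1})\big].\end{aligned}$$
Here $M_\ell(x,z)=\mathcal O(m^{-1/2})$ by Lemma A.3, and
$$e_\ell=\dot y_{\ell-1}(x)^T\,\Sigma\,\dot y'_{\ell-1}(z),\qquad \Sigma=2\,\mathbb E_{\ell-1}\big[D_{\ell1}(x)D_{\ell1}(z)(w_{\ell1}w_{\ell1}^T-I)\big].$$

The symmetric matrix $\Sigma$ has norm at most $2$, and its range lies in the span of $y_{\ell-1}(x)$ and $y_{\ell-1}(z)$. This span does not depend on $\xi$ or $\xi'$. By (13), the projections of $\dot y$ and $\dot y'$ on it are $\mathcal O(m^{-1/2})$. Hence $e_\ell=\mathcal O(1/m)$.

Solving the recursion and summing by parts,
$$Q_L-\iota\,\tilde r=\alpha^2\sum_\ell e_\ell\hat B_\ell+M_L+\alpha^2\sum_{\ell<L}M_\ell U_\ell,\qquad U_\ell=\kappa_0(\hat u_\ell)\hat B_{\ell+1}. \tag{14}$$

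**Pointwise bounds.** For $\iota=1$ we have $\mathbb E_{\mathbf v}\hat r=\mathbb E_\xi Q_L=\tilde r+\mathcal O(m^{-1/2})$. The variance of $\hat r$ over $\mathbf v$ is at most $2|Z_L(x)Z_L(z)^T|^2$, which is $\mathcal O(1/m)$ by (13). With (9), this proves the bound for $\hat r$.

For the backward vectors, repeat the argument from block $\ell$ with $J_{\ell,i}/\sqrt m$ in place of $Z_i$ and with $\xi\sim\mathcal N(0,I_m)$. Bound (13) still holds, the source term is absent, and $Q$ starts at $|\xi|^2/m=1+\mathcal O(m^{-1/2})$. Thus $Q_L=\hat B_\ell+\mathcal O(m^{-1/2})$, and the same variance bound applies.

**Differences.** Regard $\Delta\dot y_\ell$ as a process with $\mathcal H=L^2(\omega)$. Put $\gamma=\alpha\,w_{\ell1}\cdot\dot y_{\ell-1}+\sqrt\nu\,\dot w_{\ell1}\cdot y_{\ell-1}$ and write
$$\Delta(D_{\ell1}\gamma)(x)=\gamma(\bar x)\Delta D_{\ell1}(x)+D_{\ell1}(x)\Delta\gamma(x).$$
Use (6) for the first term and equivalence of Gaussian moments for the second. Since $\sigma$ is Lipschitz, we obtain
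$$\big\||\Delta\zeta_{\ell1}|_\omega\big\|_4^2\le\frac CL\Big(h+\big\||\Delta\dot y_{\ell-1}|_\omega\big\|_4^2\Big).$$
The first bound of Lemma A.3 and Gronwall's inequality now give $S_4^2\le Ch$.

Apply the second bound of Lemma A.3 twice, taking $\mathsf B$ to be the tensor product and then the inner product. This gives
$$\mathbb E\|\Delta\Delta M_\ell\|_{\rm HS}^2+\mathbb E\Big(\int\Delta\Delta M_\ell(x,x)\,d\omega\Big)^2\le\frac{Ch^2}m.$$

The kernel $U_\ell$ is bounded by $e^{T_0}$ and is constant on the diagonal. By the triangle inequality for angles, it changes by $\mathcal O(h)$ when $x$ is replaced by $\bar x$ or $z$ by $\bar z$. Consequently, pointwise,
$$\Delta\Delta(M_\ell U_\ell)=U_\ell\,\Delta\Delta M_\ell+\mathcal O(hm^{-1/2}).$$
By (14), the kernel $E=\Delta\Delta(Q_L-\iota\tilde r)$ therefore satisfies
$$\mathbb E\|E\|_{\rm HS}^2+\mathbb E\Big(\int E(x,x)\,d\omega\Big)^2\le C(h^2/m+m^{-2}). \tag{15}$$

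For $\iota=1$, Jensen's inequality and (15) give the required bound for $\Delta\Delta(\mathbb E_{\mathbf v}\hat r-\tilde r)$. The integrated variance of $\Delta\Delta\hat r$ over $\mathbf v$ is at most
$$2\iint|\Delta Z_L(x)\Delta Z_L(z)^T|^2\,d\omega\,d\omega=2\Big|\int\Delta Z_L^T\Delta Z_L\,d\omega\Big|^2=2\,\mathbb E_{\xi,\xi'}\Big(\int\Delta\dot y_L\cdot\Delta\dot y'_L\,d\omega\Big)^2,$$
with $\xi,\xi'$ independent. Its expectation is bounded by (15) with $\iota=0$. ∎

*Proof of Lemma 4.3.* Let $\epsilon=m^{-1/(2d+6)}$. If $h>\epsilon$ or $n\le2$, the pointwise bound of Lemma C.1 gives
$$\mathbb E s_n(\hat r-r)\le C(nm)^{-1/2}=Cn^{-\beta}h^{-(d+1)/2}m^{-1/2}\le Cn^{-\beta}\epsilon.$$

Otherwise take $a=h/\epsilon$. Since $n\le m$ and $d\ge3$, we have $h\ge m^{-1/2}$. Lemmas C.1 and B.1, with (4) and (12), yield
$$\mathbb E\|\Delta\Delta(\hat r-r)\|_{(n)}\le Ch\big(\sqrt{n/m}+\epsilon+m^{-1/4}\epsilon^{-(d+1)/2}\big)\le Ch\big(\sqrt{n/m}+\epsilon\big).$$
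By (4), this proves the claim at index $3n$. The remaining indices follow by monotonicity. ∎

## D Direct and inherited jumps

**Lemma D.1.** *Let $X$ be an $\mathcal F_\ell$-measurable linear map on $\mathbb R^m$, and let $\ell\le\ell^*\le L$. For $b=b_{\ell^*}$,*
$$\mathbb E_\ell|Xb(x)|^2\le C\frac{|X|^2}m,\qquad \mathbb E_\ell\big|X\big(b(x)-b(z)\big)\big|^2\le C\,\Gamma_\ell(x,z)\frac{|X|^2}m.$$
*For $b=b_\ell-b_{\ell^*}$, both bounds hold with the additional factor $(\ell^*-\ell)/L$.*

*Proof.* Let $f$ be an $\mathcal F_\ell$-measurable vector, and write $\delta J=J(x)-J(z)$. By Lemma A.2,
$$\mathbb E_i|\delta J_{\ell,i+1}f|^2\le(1+4\alpha^2)|\delta J_{\ell,i}f|^2+C\alpha^2\Gamma_i\,|J_{\ell,i}(z)f|^2.$$
Iterating and using Lemma A.1 gives the first of the following bounds. Burkholder's inequality gives the second:
$$\mathbb E_\ell|\delta J_{\ell,i}f|^2\le C\frac{i-\ell}L\Gamma_\ell|f|^2,\qquad \big(\mathbb E_\ell|(J_{\ell,i}-I)f|^4\big)^{1/2}\le C\frac{i-\ell}L|f|^2.$$

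Now use the identities
$$J_{\ell,L}-J_{\ell^*,L}=J_{\ell^*,L}(J_{\ell,\ell^*}-I),$$
$$\delta J_{\ell,L}-\delta J_{\ell^*,L}=J_{\ell^*,L}(x)\,\delta J_{\ell,\ell^*}+\delta J_{\ell^*,L}\,\big(J_{\ell,\ell^*}(z)-I\big).$$
Condition first on $\mathcal F_{\ell^*}$, and use Cauchy–Schwarz with $\mathbb E_\ell\Gamma_{\ell^*}^2\le C\Gamma_\ell^2$. Applied to $f$, the two left sides have conditional second moments at most $C\frac{\ell^*-\ell}L|f|^2$ and $C\frac{\ell^*-\ell}L\Gamma_\ell|f|^2$. For $J_{\ell^*,L}f$ and $\delta J_{\ell^*,L}f$ the bounds are $C|f|^2$ and $C\Gamma_\ell|f|^2$.

Since $\mathbb E_{\mathbf v}|XJ^T\mathbf v|^2=|JX^T|^2$, it remains to sum these bounds over the columns $f$ of $X^T$. ∎

Put $X_\ell(x,z)=\sqrt{2/m}\,\big(D_\ell(x)-D_\ell(z)\big)V_\ell^T$.

**Lemma D.2.** *If $Y\ge0$ is $\mathcal F_{\ell-1}$-measurable and $Y=\mathcal O(t)$, then for all $x,z,x',z'$,*
$$\mathbb E\Big[Y\frac{|X_\ell(x,z)|^2}m\Big]\le Ct|x-z|,\qquad \mathbb E\Big[Y\,\Gamma_\ell(x',z')\frac{|X_\ell(x,z)|^2}m\Big]\le Ct|x-z||x'-z'|.$$

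*Proof.* The quantity $|X_\ell|^2/m$ is the average over $i$ of $2|D_{\ell i}(x)-D_{\ell i}(z)|\,|v_{\ell i}|^2/m$. The first bound follows from Lemmas A.2 and A.1.

For the second, condition on $\mathcal F_{\ell-1}$ and $w_{\ell i}$, and put $f=y_{\ell-1}(x')-y_{\ell-1}(z')$. The one-step estimates in the proof of Lemma A.1 bound the conditional $L^4$ norm of $y_\ell(x')-y_\ell(z')$ by $C(|f|+|w_{\ell i}\cdot f|)$. They bound that of $1/|y_\ell(x')|$ by $1/|y_{\ell-1}(x')|$.

The conditional mean of $\Gamma_\ell(x',z')|v_{\ell i}|^2/m$ is therefore at most $C(|f|+|w_{\ell i}\cdot f|)/|y_{\ell-1}(x')|$. Integrate over $w_{\ell i}$ using Lemma A.2, and then apply Lemma A.1. ∎

Introduce a second partition of the sphere, into at most $K$ cells of diameter at most $C\rho$, where $\rho=K^{-1/(d-1)}$. Let $x^*$ be a point chosen in the cell of $x$.

For $\eta\ge0$, divide the blocks into consecutive groups of $\lfloor\eta L\rfloor+1$, allowing the last group to be shorter. Let $\ell^*$ be the last block in the group of $\ell$. The number of groups is $L$ if $\eta=0$, and at most $\lceil1/\eta\rceil$ otherwise. Define
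$$\Phi^{\rm dir}(x)=\sqrt\nu\,\Big(0,\ X_\ell(x,\bar x)\,b_{\ell^*}(x^*)\,y_{\ell-1}(x^*)^T\Big)_\ell,\qquad \Phi^{\rm inh}(x)=\sqrt\nu\,\Big(R_\ell(x^*)\,\Delta b_{\ell^*}(x)\Big)_\ell.$$

On a cell of the second partition, $\Phi^{\rm dir}$ is a fixed linear function of the $mL$ numbers $\Delta D_{\ell i}(x)$. Its values therefore span at most $KmL$ dimensions. Similarly, the values of $\Phi^{\rm inh}$ span a space of dimension at most $Km$ times the number of groups.

**Lemma D.3.** *We have $\mathbb E|\Delta\Phi|_\omega^2+\mathbb E|\Phi^{\rm dir}|_\omega^2\le Ch$ and*
$$\mathbb E|\Delta\Phi-\Phi^{\rm dir}-\Phi^{\rm inh}|_\omega^2\le Ch(h+\rho+\eta).$$

*Proof.* Since $\nu L\le1$, it suffices to treat one block and one input. We have $|R_\ell|^2/m=\mathcal O(1)$ and
$$\big(R_\ell(x)-R_\ell(z)\big)b=\big(0,\ X_\ell(x,z)\,b\,y_{\ell-1}(z)^T\big)+R'b,\qquad |R'|^2/m=\mathcal O(|x-z|^2).$$
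Decompose
$$\Delta(R_\ell b_\ell)(x)=R_\ell(x)\Delta b_\ell(x)+\Delta R_\ell(x)\,b_\ell(\bar x).$$
By Lemmas D.1 and D.2, both terms have second moment at most $Ch$. So does the corresponding block of $\Phi^{\rm dir}/\sqrt\nu$. The same lemmas bound the mean square errors of the following successive replacements.

| Term | Replacement | Mean square error |
|---|---|---|
| first | $R_\ell(x)$ by $R_\ell(x^*)$ | $Ch\rho$ |
| first | $\Delta b_\ell$ by $\Delta b_{\ell^*}$ | $Ch\eta$ |
| second | $R'$ by $0$ | $Ch^2$ |
| second | $y_{\ell-1}(\bar x)$ by $y_{\ell-1}(x^*)$ | $Ch(h+\rho)^2$ |
| second | $b_\ell(\bar x)$ by $b_\ell(x^*)$ | $Ch(h+\rho)$ |
| second | $b_\ell(x^*)$ by $b_{\ell^*}(x^*)$ | $Ch\eta$ |

The resulting expressions are the blocks of $\Phi^{\rm inh}/\sqrt\nu$ and $\Phi^{\rm dir}/\sqrt\nu$. ∎

*Proof of Lemma 4.4.* Apply (5) with the approximation $\Phi(\bar x)$. It gives $\mathbb E\sum_{i>n}\hat\lambda_i\le Ch$. Also $\mathbb E\hat\lambda_1\le\mathbb E\operatorname{tr}\hat r\le C$. Hence $\mathbb E\hat\lambda_j\le Cj^{-\beta}$.

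If $j\ge8mL$, take $n=\lfloor j/4\rfloor$, $K=\lfloor j/(8mL)\rfloor$ and $\eta=0$. The map $\Phi(\bar x)+\Phi^{\rm dir}(x)+\Phi^{\rm inh}(x)$ spans at most $n+2KmL\le j/2$ dimensions. By (5) and Lemma D.3,
$$\tfrac j2\,\mathbb E\hat\lambda_j\le Ch(h+\rho)\le Cj^{-1/(d-1)}(mL/j)^{1/(d-1)}.\qquad∎$$

## E Indices between the width and the number of neurons

In this section $m\to\infty$, $n/m\to\infty$ and $n/N\to0$, where $N=mL$. In particular, $L\to\infty$. Fix $K$ and $\eta>0$, and define
$$\hat O(x,z)=\langle\Phi^{\rm dir}(x),\Phi^{\rm dir}(z)\rangle,\qquad \tilde O=\nu\sum_\ell H_\ell^*\;\Delta\Delta\kappa_0(\hat u_{\ell-1}),$$
where $H_\ell^*(x,z)=q^{\ell-1}(u_{\ell-1}B_{\ell^*})(x^*,z^*)$ and products of kernels are pointwise.

The backward vectors in $\hat O$ depend on the gates over which we wish to average. We handle this by an estimate that is uniform over all vectors in $\mathbb R^m$, which is possible because $N\gg m$.

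**Lemma E.1.** *In probability, $h^{-1}\|\hat O-\tilde O\|_{(n)}\to0$.*

*Proof.* The second partition has a bounded number of cells, and the number of groups is bounded. It therefore suffices to treat one pair of cells, with chosen points $x^*,z^*$, and one group $\mathcal I$. Restricting a kernel to a product of cells does not increase its Ky Fan norm.

Put $\hat b=b_{\ell^*}(x^*)$ and $\hat b'=b_{\ell^*}(z^*)$. The relevant part of $\hat O$ is the restriction of
$$\frac{2\nu}m\sum_{\ell\in\mathcal I}\sum_{i=1}^m\big(y_{\ell-1}(x^*)\cdot y_{\ell-1}(z^*)\big)(v_{\ell i}\cdot\hat b)(v_{\ell i}\cdot\hat b')\;\Delta D_{\ell i}\otimes\Delta D_{\ell i}. \tag{16}$$

**Truncation.** Fix $\Lambda\ge1$, and let
$$\chi_{\ell i}=\Delta D_{\ell i}\,\mathbf 1\{|\Delta D_{\ell i}|_\omega^2\le\Lambda h\},\qquad t_\ell=q^{\ell-1}u_{\ell-1}(x^*,z^*).$$
By (6), the truncation takes effect with probability at most $C\Lambda^{-2}$. Integrating first over $\mathbf v$ and using Lemma A.1 shows that $v_{\ell i}\cdot\hat b$ and $v_{\ell i}\cdot\hat b'$ are $\mathcal O(1)$.

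In (16), replace the forward inner product by $t_\ell$ and $\Delta D_{\ell i}$ by $\chi_{\ell i}$. By (6), Lemma A.4 and Hölder's inequality, the expected error in trace norm is at most $Ch(m^{-1/2}+\Lambda^{-1/2})$.

**Uniform averaging.** For deterministic $b,b'$, define $\mathcal M(b,b')=\sum_{\ell\in\mathcal I}\sum_i\Xi_{\ell i}$, where
$$\Xi_{\ell i}=\frac{2\nu t_\ell}m\Big[(v_{\ell i}\cdot b)(v_{\ell i}\cdot b')\,\chi_{\ell i}\otimes\chi_{\ell i}-(b\cdot b')\,\mathbb E_{\ell-1}(\chi_{\ell i}\otimes\chi_{\ell i})\Big].$$
The map $\mathcal M$ is bilinear. When the neurons are revealed in lexicographic order, the $\Xi_{\ell i}$ are martingale differences. For unit $b,b'$,
$$\|\Xi_{\ell i}\|_{\rm HS}\le\|\Xi_{\ell i}\|_{\rm tr}\le\frac{C\Lambda h}N\big(1+|v_{\ell i}\cdot b||v_{\ell i}\cdot b'|\big). \tag{17}$$

Let $\tau=h/\sqrt{nN}$. On the space of Hilbert–Schmidt operators, consider the Moreau envelope of the trace norm,
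$$\phi(E)=\inf_F\Big\{\|E-F\|_{\rm tr}+\frac{\|F\|_{\rm HS}^2}{2\tau}\Big\}.$$
The Moreau envelope of a proper, closed, convex function is differentiable, with a $1/\tau$-Lipschitz gradient (Bauschke & Combettes, 2011, Chapter 12). Together with the definition and (4), this gives
$$\phi(E+F)\le\phi(E)+\langle\nabla\phi(E),F\rangle+\frac{\|F\|_{\rm HS}^2}{2\tau},$$
$$|\phi(E+F)-\phi(E)|\le\|F\|_{\rm tr},\qquad \|E\|_{(n)}\le\phi(E)+\frac{n\tau}2.$$

Follow $\phi$ along the partial sums of $\mathcal M(b,b')$, starting at $\phi(0)=0$. By the first inequality, each increment has conditional mean at most $C\Lambda^2h^2/(N^2\tau)$. By the second and (17), each increment is conditionally subexponential with scale $C\Lambda h/N$.

Thus a centered increment, divided by $\Lambda h/N$, has conditional moment generating function at most $e^{Ct^2}$ for $|t|\le c$. There are at most $N$ increments. Chernoff's bound and the third inequality give, for $0<\delta\le1$,
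$$\mathbb P\Big(\|\mathcal M(b,b')\|_{(n)}>C\Lambda^2h\sqrt{n/N}+\delta h\Big)\le e^{-c\delta^2N/\Lambda^2}.$$

Take a $1/4$-net of the unit sphere of $\mathbb R^m$, of size at most $9^m$. By bilinearity, the supremum of $\|\mathcal M\|_{(n)}$ over pairs of unit vectors is at most twice its maximum over pairs from the net. Since $N/m\to\infty$ and $n/N\to0$, a union bound shows that this supremum is $o(h)$ in probability. As $\hat b,\hat b'=\mathcal O(1)$, the same holds for $\|\mathcal M(\hat b,\hat b')\|_{(n)}$.

**The mean.** We have reduced (16) to
$$2\nu\sum_{\ell\in\mathcal I}t_\ell\,(\hat b\cdot\hat b')\,\mathbb E_{\ell-1}(\chi_{\ell1}\otimes\chi_{\ell1}).$$
Replace $\hat b\cdot\hat b'$ by $B_{\ell^*}(x^*,z^*)$ and remove the truncation. By Lemma C.1 and (6), the expected error in trace norm is again at most $Ch(m^{-1/2}+\Lambda^{-1/2})$.

Finally, $2\,\mathbb E_{\ell-1}(\Delta D_{\ell1}\otimes\Delta D_{\ell1})=\Delta\Delta\kappa_0(\hat u_{\ell-1})$, so the result is the corresponding part of $\tilde O$. Pass to the limit, and then let $\Lambda\to\infty$. ∎

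*Proof of Lemma 4.5.* By passing to subsequences, assume that $\alpha^2L\to T$. Put $\gamma=1/(1+\alpha^2L)$. Fix $\epsilon\in(0,1)$ and let $a=h/\epsilon$.

We first compare $\tilde O$ with $\gamma\Delta\Delta r$, splitting $\kappa_0$ as in Appendix B. The kernels $H_\ell^*$ are bounded and positive semidefinite. By Lemma B.1, the parts involving $\kappa^\flat$ and $r^\flat$ therefore have expected trace norm at most $Ch\epsilon$.

For the other parts, note that $u_\ell$ is 1-Lipschitz in $u$ and that $\kappa_0$ is $1/2$-Hölder. At each of the four pairs $(x',z')\in\{x,\bar x\}\times\{z,\bar z\}$ we thus have
$$|H^*_\ell(x,z)-H_\ell(x',z')|\le C\big(\sqrt{\rho+h}+\eta\big).$$
Lemmas B.1 and B.2 give
$$\Big\|\nu\sum_\ell H_\ell^*(x,z)\,\kappa^\sharp\big(\hat u_{\ell-1}(x',z')\big)-\gamma\,r^\sharp(x',z')\Big\|_2\le C\big(\sqrt\rho+\eta+o(1)\big)\psi_a(x,z).$$
Summing over the four pairs and integrating as in (12),
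$$\limsup\,h^{-1}\mathbb E\|\tilde O-\gamma\Delta\Delta r\|_{(n)}\le C\epsilon+C\epsilon^{-(d+1)/2}(\sqrt\rho+\eta). \tag{18}$$

Next we compare $\hat r$ with $\hat O$. The map $F(x)=\Phi(\bar x)+\Phi^{\rm inh}(x)$ spans at most $n+Km\lceil1/\eta\rceil$ dimensions. Since $n/m\to\infty$, this is eventually at most $3n/2$. Hence $\hat r$ differs from the kernel with feature map $\Phi-F$ by an operator of rank at most $3n$. By Lemma D.3 and Cauchy–Schwarz, the latter kernel differs from $\hat O$ by at most $Ch\sqrt{h+\rho+\eta}$ in expected trace norm.

Also, $r-\Delta\Delta r$ has rank at most $2n$. Thus $\hat r-\gamma r$ is the sum of an operator of rank at most $5n$ and three errors, controlled by the preceding paragraph, Lemma E.1 and (18). It follows that
$$n^\beta s_{6n}(\hat r-\gamma r)\le Y+Y',$$
where $Y,Y'\ge0$, $Y'\to0$ in probability, and
$$\limsup\mathbb EY\le C\big(\epsilon+\epsilon^{-(d+1)/2}(\sqrt\rho+\eta)+\sqrt{\rho+\eta}\big).$$
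Choose $\epsilon$ small, and then $\rho$ and $\eta$ small. By Markov's inequality, $n^\beta s_{6n}(\hat r-\gamma r)\to0$ in probability. Replacing $n$ by $\lfloor n/6\rfloor$ proves the lemma. ∎

## F Proof of Corollary 5.1

Let $r_*=\frac14(1+u)\kappa_0(u)$. Lemmas B.1 and B.2 and (12), with $a=h/\epsilon$, give
$$\limsup h^{-1}\|\Delta\Delta(r-(1+T)r_*)\|_{(n)}\le C\epsilon$$
for every $\epsilon\in(0,1)$ and every sequence $n\to\infty$. Hence $n^\beta s_n(r-(1+T)r_*)\to0$. By Weyl's inequalities and Theorem 4.1, it suffices to show that the $j$-th eigenvalue of $r_*$ is asymptotic to $c_dj^{-\beta}$.

The operator $\kappa_0$ is twice the square of the operator with kernel $\mathbf 1\{u>0\}$. Let $P_k$ be the Gegenbauer polynomial of the sphere, normalized by $P_k(1)=1$. For odd $k$, the Funk–Hecke and Rodrigues formulas give the eigenvalue of $\mathbf 1\{u>0\}$ as
$$\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma(\frac{d-1}2)}\int_0^1P_k(t)(1-t^2)^{\frac{d-3}2}dt=\pm\frac{\Gamma(d/2)\,\Gamma(k/2)}{2\pi\,\Gamma(\frac{k+d}2)}.$$
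For even $k\ge2$ this eigenvalue is zero.

By the three-term recurrence for $P_k$, the eigenvalue of $u\kappa_0(u)$ at frequency $k$ is a convex combination of the eigenvalues of $\kappa_0$ at $k\pm1$. For both parities, the eigenvalue of $r_*$ at frequency $k$ is therefore asymptotic to
$$\frac{2^{d-3}\,\Gamma(d/2)^2}{\pi^2}\,k^{-d}.$$
Counting multiplicities with $j\sim2k^{d-1}/(d-1)!$ gives $c_dj^{-\beta}$. ∎
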